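# Bearing-only maneuver of directed leader-follower formations without rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which formations can follow translating leaders of unknown bounded velocity by measuring only bearings, and how accurately. The directed sensing graph and the desired shape are arbitrary. The followers are single-integrator points that are faster than the leaders. They have memory, a common clock and a common orientation, and they know the graph and the shape. They have no communication channel, and collision avoidance is not required. Without noise, global asymptotic tracking is possible if and only if every follower can reach at least two follower-to-leader edges in the graph. Rigidity plays no role in this condition. When it holds, the optimal ultimate error under bearing errors and drift of small size $\delta$ has order $\delta$ if every follower is localizable from the edges that it reaches, and order $\sqrt\delta$ otherwise. When it fails, the noise-free optimum is found exactly. For trees whose first followers each see two leaders in non-parallel desired directions, the coefficient of $\sqrt\delta$ is found within a factor of two.

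**Index Terms**—bearing-only measurements, formation tracking, directed graph, fundamental limits

## I. Introduction

A flock of birds or a team of vehicles can keep its shape while a few members decide where the group goes. Formation control asks what each agent must sense for this to be possible [1]. A camera is an attractive sensor for the purpose, but it gives only the direction of a neighbor, called its bearing.

The bearing-based approach usually recovers the missing distances from geometry: the desired formation is assumed to be bearing rigid [2] or localizable from the leaders [3]. Under such hypotheses, leaders of constant velocity were tracked in [4], and stationary formations were stabilized on special directed graphs in [5], [6]. Trinh and Ahn [7] obtained finite-time tracking of an unknown time-varying velocity on acyclic graphs. Their followers have at least three neighbors, and collinear configurations and collisions are excluded. Song, Liu and Feng [8] recently obtained global practical tracking for planar double integrators on a class of undirected graphs, again for a rigid target and assuming no collisions. Rigidity can also be replaced by motion. The laws in [9], [10] use persistently exciting desired bearings and known desired velocities. Ye, Anderson and Yu [11] localize neighbors through prescribed motions and control a planar formation of three agents. These results do not cover a fixed, non-localizable shape behind leaders of unknown time-varying velocity. Yet the platoon and the V-shaped flock, which motivate [7], are of this kind when each agent watches only the one ahead.

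This work settles that tracking problem for every directed graph, shape and dimension $d\ge2$, in the model of Section II. Let $m$ be the least number of follower-to-leader edges that a follower can reach, and let $\beta<1$ be the ratio of the leaders' speed bound to the followers'. Theorem 2 gives the optimal ultimate error as the noise level $\delta$ tends to zero.

| Formation | Optimal error |
|---|---|
| $m=0$ | infinite |
| $m=1$ | tends to $\beta\ell$, for an explicit edge length $\ell$ |
| $m\ge2$, some follower not localizable from the edges it reaches | $\Theta(\sqrt\delta)$ |
| every follower localizable from the edges it reaches | $\Theta(\delta)$ |

Thus localizability decides the sensitivity to noise, while the possibility of tracking depends on the graph alone. With two leaders, $n+1$ bearings are necessary and sufficient for $n$ followers to track any shape without noise. The upper bounds hold from all initial positions. They concern ultimate errors, and exact convergence in finite time is not claimed.

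Several ingredients are known. Ranging by an observer's own maneuver is classical [12], and agents take turns to move in [13]. Robots exchange bits through motion in [14]. The Lyapunov function below adds a radial term to the bearing potential used in [4]. One lower bound uses an evader in the spirit of motion camouflage [15]; pursuit under adversarial bearing errors is studied in [16].

Section II formulates the problems and Section III proves the lower bounds. Section IV gives the control law and the classification. Section V treats trees, Section VI contains examples, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Preliminaries

*1) Notations.* The norm is Euclidean, $\operatorname{sat}$ is the projection onto $[-1,1]$, and $P_y=I_d-yy^\top$ for a unit vector $y$. Nonzero vectors satisfy the Dunkl–Williams inequality [17]

$$\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le\frac{2\|x-x'\|}{\|x\|+\|x'\|}.\tag{1}$$

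For non-parallel unit vectors $y,y'$, let $\operatorname{tri}(y,y',b)$ be the real number $x$ that minimizes $\|P_{y'}(xy+b)\|$.

**Lemma 1.** *Let $z'=z+b+\eta$, $\rho=\|z\|$ and $\rho'=\|z'\|$. If $\|\rho y-z\|\le\delta\rho$ and $\|\rho'y'-z'\|\le\delta\rho'$, then*

$$|\operatorname{tri}(y,y',b)-\rho|\le\frac{\|\eta\|+\delta(\rho+\rho')}{\|P_{y'}y\|}.$$

*Proof.* The vector $v=P_{y'}(\rho y+b)=P_{y'}(\rho y-z+z'-\eta)$ has norm at most the numerator. The minimizer is $\rho-v^\top P_{y'}y/\|P_{y'}y\|^2$. ∎

*2) Graph theory.* The vertices of the directed graph $\mathcal G$ are $n\ge1$ followers and at least one leader. An edge $(i,j)$ means that follower $i$ sees agent $j\ne i$. It is a *leader edge* if $j$ is a leader.

A nonempty set of followers is *closed* if its members see no follower outside it. The set $S_i$ of followers reachable from $i$, including $i$, is closed. A minimal closed set is called a *class*. Classes are strongly connected, and every $S_i$ contains one.

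Let $m$ be the least number of leader edges leaving a class. Equivalently, $m$ is the least number leaving a set $S_i$.

### B. Problem formulation

The desired shape is given by distinct points $r_i\in\mathbb R^d$, $d\ge2$. For agents at positions $p_i$, write

$$z_{ij}=p_j-p_i,\qquad \rho_{ij}=\|z_{ij}\|,\qquad g_{ij}=z_{ij}/\rho_{ij}.$$

A star denotes the value at $p=r$. The extreme desired edge lengths are $\rho_{\min}$ and $\rho_{\max}$.

**Assumption 1.** Each leader is at $p_j(t)=r_j+p_0(t)$. The function $p_0$ is unknown and $\beta$-Lipschitz, where $0<\beta<1$.

**Assumption 2.** The followers obey

$$\dot p_i=u_i+w_i,\qquad\|u_i\|\le1,\qquad\|w_i\|\le\delta.\tag{2}$$

On each edge $(i,j)$, follower $i$ measures a unit vector $y_{ij}$, in a common orientation, with

$$\|\rho_{ij}y_{ij}-z_{ij}\|\le\delta\rho_{ij}.\tag{3}$$

Collisions are allowed, and at a collision the measurement is arbitrary.

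**Assumption 3.** The input $u_i$ is a causal function of time and of the measurements of follower $i$. It may depend on $\mathcal G$, $r$, $\beta$ and a design value of $\delta$. The law has solutions: if Lipschitz motions are prescribed for the leaders and some followers, the other followers have a noise-free solution on $[0,\infty)$ from any initial positions.

A *run* is any solution, with any initial positions, leader motion and noise allowed above. The tracking errors are $e_i=p_i-r_i-p_0$. For a given law, put

$$J(\delta)=\sup_{\text{runs}}\ \limsup_{t\to\infty}\ \max_i\|e_i(t)\|,$$

and let $E(\delta)$ be the infimum of $J(\delta)$ over all laws. Both functions are nondecreasing.

**Problem 1.** Decide whether some law gives $e_i(t)\to0$ for all $i$ in every noise-free run.

**Problem 2.** Determine the behavior of $E(\delta)$ as $\delta\to0$.

Two more notions are needed. If $m=1$, let $\ell$ be the largest desired length of a leader edge that is the only one leaving its class.

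A *flex* of a closed set $S$ is a family $(f_i)_{i\in S}$, extended by zero on the leaders, such that $P_{g^*_{ij}}(f_j-f_i)=0$ on every edge with $i\in S$. The formation is *upstream localizable* if no closed set has a nonzero flex. It suffices to test the sets $S_i$, so this is $n$ rank tests of the type in [3]. On an acyclic graph it says that every follower has two non-parallel desired bearings, as assumed in [7].

Upstream localizability implies that two non-parallel leader edges leave every class, since otherwise a translation of the class is a flex. In particular, it implies $m\ge2$.

## III. Limits of bearing-only maneuver

Each bound below compares runs in which a closed set receives the same measurements and applies the same inputs. Assumption 3 extends such runs to the remaining followers.

**Theorem 1.** *Under Assumptions 1–3, there is $c>0$, depending only on the formation, such that every law satisfies the following for $0<\delta\le1$.*

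1. *$J(0)=\infty$ if $m=0$, and $J(0)\ge\beta\ell$ if $m=1$.*
2. *$J(\delta)\ge c\delta$.*
3. *If the formation is not upstream localizable, then $J(\delta)\ge c\min\{1,\delta/J(0)\}$ and $J(\delta)\ge c\sqrt\delta$.*

*Proof.* Start from a noise-free run with $p_0=0$.

1) A class without leader edges can move in the same way when the leaders depart at constant velocity. Hence $J(0)=\infty$ if $m=0$.

Let $(i,j)$ be the only leader edge of a class, with $\rho_{ij}^*=\ell$, and put $z=r_j-p_i$. The leader motions $p_0^\pm=\pm\beta z$ are admissible. They change $z$ to $(1\pm\beta)z$, so the measurements of the class remain valid. The resulting errors $e_i^\pm=z_{ij}^*-(1\pm\beta)z$ satisfy

$$(1+\beta)e_i^--(1-\beta)e_i^+=2\beta z^*_{ij}.$$

At every time, one of them therefore has norm at least $\beta\ell$.

2) One may assume $J(0)<\rho_{\min}/4$. After some time, all edges then have length at least $\rho_{\min}/2$. From that time on, translate the leaders by $\delta\rho_{\min}/4$ in either of two opposite directions. By (1), the original measurements still satisfy (3). One of the two runs has ultimate error at least $\delta\rho_{\min}/4$.

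3) Let $f$ be a flex of a closed set $S$ with $\max\|f_i\|=1$, and write $f_j-f_i=\kappa_{ij}z_{ij}^*$. One may assume $J(0)<\eta\le\rho_{\min}/8$ for some $\eta$. After some time, all $\|e_i\|\le\eta$. From then on, let the drift move each $i\in S$ slowly by $\pm\lambda f_i$. The new displacements are

$$z_{ij}^\pm=(1\pm\lambda\kappa_{ij})z_{ij}\mp\lambda\kappa_{ij}(z_{ij}-z_{ij}^*).$$

If all $\lambda|\kappa_{ij}|\le1/4$, then (1) gives, also during the transition,

$$\|g^\pm_{ij}-g_{ij}\|\le\frac{2\lambda|\kappa_{ij}|\eta}{\rho_{ij}^*(1-\lambda|\kappa_{ij}|)-2\eta}.\tag{4}$$

For $\lambda=c\min\{1,\delta/\eta\}$ with $c$ small, this is at most $\delta$. The original measurements remain valid, and one of the two runs has ultimate error at least $\lambda$. Letting $\eta\downarrow J(0)$ proves the first inequality. The second follows from $J(0)\le J(\delta)$, after decreasing $c$. ∎

**Remark 1.** The proof still applies if every follower may send messages to the followers that see it. In part 1, the leaders' velocity is only as regular as the follower's input; Assumption 1 does not require it to be continuous.

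## IV. Bearing-only maneuver by probing

### A. Proposed control law

Assume $m\ge1$. The law has a parameter $a>0$, and

$$\varepsilon=a+\delta/a$$

is taken sufficiently small. Constants $c,C$ and those in $O(\cdot)$ do not depend on $a$, $\delta$ or the run. "Eventually" means after a time that may depend on the run.

*1) Hierarchy.* Choose a leader edge in each class. Its starting vertex is the *head* of the class, and its end is the head's *parent*. The parent of any other follower is the next follower on a shortest path to the set of heads. The length of this path is its *depth*. Put

$$\gamma=\frac{1-\beta}{n},\qquad\theta=\frac{\gamma}{20},\qquad V_i=\beta+(1+\operatorname{depth}(i))\gamma\le1.$$

When one follower is fixed, $z,\rho,g,y$ and their starred values refer to the edge to its parent.

*2) Rounds.* Time is divided into rounds of length $T=\lceil96/\gamma\rceil a$. A round consists of four slots of length $a$, followed by a travel phase. In a slot, inputs are zero unless stated otherwise.

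Followers of even depth *probe* in slot 1, and those of odd depth probe in slot 2. To probe is to apply a constant unit input $\nu$ orthogonal to the bearing measured at the start of the slot. Unless a time is indicated, $z,\rho,g,y$ are the values at the end of the probe. Define

$$\beta'=\frac{1+\beta}2,\qquad\Lambda=\log\frac{1+\beta'}{1-\beta'},\qquad s=\frac{4\Lambda}\theta,\qquad R=e^s\rho^*.$$

The probe gives the range estimate

$$\tilde\rho=\frac{a}{\max\{-\nu^\top y,\ a/R\}}.\tag{5}$$

For a small constant $0<\mu\le1/(2s)$, let $\varphi(x)=(\min\{x,R\}/\rho^*)^\mu$. During the travel phase, the follower applies

$$u_i=V_i\frac{\hat F}{\|\hat F\|},\qquad \hat F=\varphi(\hat\rho)\,y-g^*,\tag{6}$$

with $u_i=0$ if $\hat F=0$. A follower that is not a head takes $\hat\rho=\tilde\rho$.

*3) Signals.* In slot 4, bits are passed one at a time, on a fixed schedule, from a follower $j$ to a follower $i$ that sees it. For a fixed unit vector $\nu\perp g^*_{ij}$, the sender applies $\pm\nu$ for time $5\rho_{\max}\delta$ and then returns. The receiver reads the sign of the change in $\nu^\top y_{ij}$ over the outward move. By relaying, a bit can be delivered to every follower that reaches $j$.

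*4) Heads with a helper.* If a class has at least two leader edges, choose a second one, not parallel to the first if possible. Its starting vertex is the *helper*, which may be the head itself. Subscripts 1 and 2 refer to these two edges. Put $b=z_2^*-z_1^*$, and fix a unit vector $\nu_0\perp g^*$.

In slot 3, the head applies $\nu_0$. The helper does so too if $b\ne0$, and otherwise stays still. Note that $b\neq0$ if the helper is the head.

Superscripts 0 and 1 refer to the start and end of slot 3. A helper other than the head signals $y_2^0,y_2^1$ to it, rounded to unit vectors with accuracy $(\delta/a)^2$. This takes $O(\log(a/\delta))$ bits. They fit in slot 4, which holds $ca/\delta$ bits, because $a/\delta\ge1/\varepsilon$ is large.

The head computes

$$\alpha=\max_{k,t}\|P_{g^*}y_k^t\|,\qquad D_k=\nu_0^\top(y_k^1-y_k^0),\qquad\sigma=\operatorname{sign}(g^{*\top}y_2^0).$$

Let $\alpha_0>0$ be a small constant. If the two desired bearings are not parallel, or if $\alpha\ge\alpha_0$, the head takes $\rho^\sharp=\operatorname{tri}(y_1^t,y_2^t,b)$ at the instant $t$ with the larger $\|P_{y_2^t}y_1^t\|$. Otherwise $b=b_0g^*$, and it takes

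$$\rho^\sharp=\frac{b_0}{\sigma D_1/D_2-1}\quad(b\ne0),\qquad\qquad\rho^\sharp=\frac{a}{D_2-D_1}\quad(b=0).\tag{7}$$

An undefined value is replaced by $\tilde\rho$. Finally, $\hat\rho$ is the projection of $\rho^\sharp$ onto

$$I=\big[(1-\beta')\tilde\rho,\ \min\{(1+\beta')\tilde\rho,R\}\big].$$

*5) Lone heads.* If a class has only one leader edge, its head uses a small parameter $\tau>0$, its own exponent $\mu=\tau^2$, and

$$\hat F=\varphi(\tilde\rho)\big(1+\tau\operatorname{sign}(\tilde\rho-\rho^*)\big)y-g^*.\tag{8}$$

All inputs are determined by past samples, so Assumption 3 holds.

### B. Convergence analysis

*1) One round.* Let $\bar\rho=\min\{\rho,R\}$.

**Lemma 2.** *In every round, $\rho>0$. Moreover, $|\bar\rho/\tilde\rho-1|$ is at most $\beta+C\varepsilon$ for a head, and at most $C\varepsilon$ for any other follower.*

*Proof.* If $z^-$ is the value before the probe, then $z=z^--a\nu+\xi$ with $\|\xi\|\le\kappa a$. Here $\kappa=\beta+\delta$ for a head. Otherwise $\kappa=2\delta$, because the parent has zero input.

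Put $q=-\nu^\top y$. By (3), $|\nu^\top z^-|\le\delta(\rho+3a)$ and $|\nu^\top z+\rho q|\le\delta\rho$. Thus

$$|\rho q-a|\le(\kappa+3\delta)a+2\delta\rho,$$

which forces $\rho>0$. It follows that

$$\left|\frac1{\tilde\rho}-\frac1{\bar\rho}\right|\le\left|\frac qa-\frac1\rho\right|\le\frac{\kappa+3\delta}{\rho}+\frac{2\delta}{a}.$$

Multiplying by $\bar\rho$ completes the proof. ∎

**Lemma 3.** *If $\|z_{ij}-z^*_{ij}\|\le\rho^*_{ij}/10$ during slot 4, then $i$ correctly reads every bit sent by $j$.*

*Proof.* During the outward move, $\nu^\top g_{ij}$ changes at rate $\pm(1-(\nu^\top g_{ij})^2)/\rho_{ij}+O(\delta)$. This has magnitude at least $1/(2\rho_{ij}^*)$. The total change is at least $2.5\delta$, while the measurement errors contribute at most $2\delta$. ∎

*2) Descent.* Let $z_k$ be the value of $z$ at the start of round $k$, and let $V_ih_k$ be the travel input. Then

$$z_{k+1}=z_k-TV_ih_k+\xi_k,\qquad\|\xi_k\|\le(V_i-\gamma)T+12a+2\delta T\le(V_i-\tfrac34\gamma)T.\tag{9}$$

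The term $12a$ bounds the slot motions of both agents and the travel time lost to the slots. Within a round, $z$ moves by at most $3T$. Consider

$$\Phi(z)=\|z\|-g^{*\top}z+\int_{\rho^*}^{\|z\|}(\varphi(x)-1)\,dx,\qquad F(z)=\nabla\Phi(z)=\varphi(\rho)g-g^*.\tag{10}$$

The function $\Phi$ is convex, coercive and continuously differentiable, and $F$ is uniformly continuous. The unique minimum is $\Phi(z^*)=0$. Near $z^*$, $\Phi$ is smooth, and its Hessian at $z^*$ is $(\mu g^*g^{*\top}+P_{g^*})/\rho^*\succ0$. Also $\varphi<2$, and

$$\|F\|^2=(\varphi-1)^2+\varphi\|g-g^*\|^2,\qquad|\varphi(x)-\varphi(x')|\le2\mu\left|\log\frac{x}{x'}\right|\tag{11}$$

for $x,x'>0$. In particular, $\|F(z)\|\ge c\min\{1,\|z-z^*\|\}$.

**Lemma 4.** *Let $\Phi$ be continuously differentiable and coercive, with gradient $F$. Suppose that*

$$z_{k+1}=z_k-T_kVh_k+\xi_k,\qquad\|\xi_k\|\le(V-\gamma/2)T_k,$$

*where $V\le1$, $0<T_k\le T$, $\sum T_k=\infty$, and $h_k$ is the normalization of $\hat F_k$. Let $z_k$ and $z_{k+1}$ lie within $3T$ of a point $z_k^\circ$.*

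1. *Let $\mathcal K$ be compact. Suppose that, for all large $k$ with $z_k^\circ\notin\mathcal K$, $\|F(z_k^\circ)\|$ is bounded below by a positive constant and*

$$\|\hat F_k-F(z_k^\circ)\|+\sup_{\|x-z_k^\circ\|\le3T}\|F(x)-F(z_k^\circ)\|\le2\theta\|F(z_k^\circ)\|.\tag{12}$$

   *Then eventually $\Phi(z_k)\le\max\{\Phi(x):\operatorname{dist}(x,\mathcal K)\le3T\}$.*

2. *Let $\Phi$ be given by (10), and let $T+\eta$ be small. If eventually $\|\hat F_k-F(z_k^\circ)\|\le\theta\|F(z_k^\circ)\|+\eta$, then eventually $\|z_k-z^*\|\le C(T+\eta)$.*

*Proof.* 1) Suppose that $z_k^\circ\notin\mathcal K$, and let $x$ lie on the segment from $z_k$ to $z_{k+1}$. By (12),

$$\|\hat F_k-F(x)\|\le\frac{2\theta}{1-2\theta}\|F(x)\|\le\frac\gamma8\|F(x)\|.$$

By (1), $h_k$ is within $\gamma/4$ of $F(x)/\|F(x)\|$. Hence

$$F(x)^\top(z_{k+1}-z_k)\le-\tfrac14\gamma T_k\|F(x)\|,$$

and $\Phi$ decreases by a fixed multiple of $T_k$. This cannot happen in all large rounds. When $z_k^\circ\in\mathcal K$, the asserted bound holds at $z_{k+1}$. Both kinds of round preserve it.

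2) Let $\mathcal K$ be the ball of radius $C_1(T+\eta)$ about $z^*$, with $C_1$ large. Outside $\mathcal K$, the sum of $\eta$ and the supremum in (12) is at most $\theta\|F(z_k^\circ)\|$. Near $z^*$ this holds because $F$ is Lipschitz, and elsewhere by uniform continuity. Apply part 1, and use that $\Phi$ is convex and comparable to $\|z-z^*\|^2$ near $z^*$. ∎

For a follower that is not a head, Lemma 2 and (11) give $\|\hat F-F(z)\|\le C\varepsilon$. Thus, whatever directions the heads choose,

$$\|z-z^*\|=O(\varepsilon)\quad\text{eventually, for every follower that is not a head.}\tag{13}$$

*3) The heads.* Define the following neighborhood of $z^*$:

$$\Omega=\{z:\ e^{-s}\rho^*<\rho<R,\ \|g-g^*\|<\mu s\}.$$

**Lemma 5.** *Consider a head with a helper. Suppose that (13) holds, and that either $a=\sqrt\delta$ or the two desired bearings are not parallel. If first $\alpha_0$ and then $\mu$ are chosen small enough, then eventually*

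$$\|\hat F-F(z)\|\le\theta\|F(z)\|+O(\varepsilon).\tag{14}$$

*In the non-parallel case, eventually $z\in\Omega$ implies $|\hat\rho-\rho|=O(\varepsilon)$. This improves to $O(a)$ if the helper is the head.*

*Proof.* By Lemma 2, $\bar\rho\in I$. Hence $|\log(\hat\rho/\bar\rho)|\le\Lambda$ and $\|\hat F-F\|\le2\mu\Lambda+2\delta$. Outside $\Omega$, (11) gives $\|F\|\ge\mu s/2=2\mu\Lambda/\theta$, which proves (14) there.

Now let $z\in\Omega$. The constants $c_0,C_0$ and those in $O_0(\cdot)$ will not depend on $\alpha_0$ or $\mu$. Parent paths from the class stay in the class and end at its head. By (13) and Lemma 3, the signals are eventually correct, and

$$z_2=z_1+b+O(\varepsilon).\tag{15}$$

Throughout the round, $c_0\le\rho_1\le C_0$, $\rho_2\le C_0$ and $\|y_1-g^*\|\le2\mu s$. Since $\rho\in I$, projection onto $I$ does not increase the range error.

*Triangulation.* If the desired bearings are not parallel, then $P_{g^*}b\ne0$. For small $\mu$, (15) gives $\alpha\ge c_0$, so one may assume $\alpha\ge\alpha_0$ whenever triangulation is used.

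Choose $2\mu s\le\alpha_0/2$. At one of the two instants, $\|P_{g^*}y_2\|\ge\alpha_0$, and hence $\|P_{y_2}y_1\|\ge\alpha_0/2$. Lemma 1 gives $|\rho^\sharp-\rho|=O(\varepsilon)$, and (14) follows. If the helper is the head, (15) is exact and nothing is rounded. The error is then $O(a+\delta)=O(a)$.

*Formula (7).* Here $\alpha<\alpha_0$ and $a=\sqrt\delta$, so the rounding error is $O(\delta)$. Put $\chi=\alpha+C\varepsilon$, with $C$ large, and $\Delta_k=\nu_0^\top(z_k^1-z_k^0)$. By (3),

$$\Delta_k=\rho_k^0D_k+(\rho_k^1-\rho_k^0)\nu_0^\top y_k^1+O(\delta)=\rho_k^0D_k+O_0(a\chi).\tag{16}$$

The head is faster than the leaders, so $(1-\beta')a\le|\Delta_1|\le2a$. The leaders translate together, so $\Delta_2-\Delta_1$ is $O(\delta)$ if $b\ne0$, and $a+O(\delta)$ if $b=0$. The component of (15) along $g^*$ gives

$$\sigma\rho_2^0=\rho_1^0+b_0+O_0(\chi).\tag{17}$$

If $b\ne0$ and $\alpha_0$ is small, (16) shows that $\rho_2^0D_2\ne0$ and $D_1/D_2=(\rho_2^0/\rho_1^0)(1+O_0(\chi))$. With (17), this yields

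$$\sigma D_1/D_2-1=b_0/\rho_1^0+O_0(\chi).$$

If $b=0$, then (17) forces $\sigma=1$, and (16) yields

$$D_2-D_1=(a/\rho_1^0)(1+O_0(\chi)).$$

In both cases $\rho^\sharp=\rho+O_0(\chi)$. By (11),

$$\|\hat F-F\|\le C_0\mu\alpha+O(\varepsilon).$$

It remains to absorb the first term. If $|\rho-\rho^*|\ge\rho_2^*/2$, then $\|F\|\ge|\varphi(\rho)-1|\ge c_0\mu$, so a small $\alpha_0$ suffices.

Otherwise, for small $\mu$, (15) gives $\rho_2\ge\rho_2^*/5$ and $P_{g^*}z_2=P_{g^*}z_1+O(\varepsilon)$. Consequently,

$$\alpha\le C_0\|g-g^*\|+O(\varepsilon)\le2C_0\|F\|+O(\varepsilon),$$

and a small $\mu$ suffices. ∎

**Lemma 6.** *Given $\eta>0$, a lone head eventually satisfies $\|z-z^*\|\le\beta\rho^*+\eta$, provided that first $\tau$ and then $\varepsilon$ are small enough.*

*Proof.* In (10), replace $\varphi$ by

$$\varphi_\tau=\varphi\,(1+\tau\psi),\qquad\psi(x)=\operatorname{sat}\frac{x-\rho^*}{(\beta+\tau)\rho^*}.$$

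The new $\Phi$ is coercive, its gradient is uniformly continuous, and the identity in (11) holds with $\varphi_\tau$. By Lemma 2, one may assume $|\bar\rho/\tilde\rho-1|\le\beta+\tau\le\beta'$.

If $|\rho-\rho^*|>(\beta+\tau)\rho^*$, then $\operatorname{sign}(\tilde\rho-\rho^*)=\psi(\rho)$. Thus $\|\hat F-F\|\le4\tau^2\Lambda+4\delta$, while $\|F\|\ge\tau$. For the other values of $\rho$, one has $\|\hat F-F\|\le5\tau$ and $\|F\|\ge\|g-g^*\|/2$. Therefore $\|\hat F-F\|\le\theta\|F\|$ and $\|F\|\ge\tau$ outside

$$\mathcal K=\{z:\ |\rho-\rho^*|\le(\beta+\tau)\rho^*,\ \|g-g^*\|\le10\tau/\theta\}.$$

Part 1 of Lemma 4 applies when $a$ is small. Write

$$\Phi=\tfrac12\rho\|g-g^*\|^2+Q_\tau(\rho),\qquad Q_\tau(\rho)=\int_{\rho^*}^{\rho}(\varphi_\tau-1).$$

The function $Q_\tau$ is nonnegative and convex. As $\tau\to0$, $Q_\tau(\rho)/\tau$ converges locally uniformly on $(0,\infty)$ to $\Psi(\rho-\rho^*)$, where

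$$\Psi(x)=\int_0^x\operatorname{sat}\frac{t}{\beta\rho^*}\,dt$$

is even and strictly increasing in $|x|$. For $a$ small relative to $\tau$, Lemma 4 therefore gives $\Phi\le\tau(\Psi(\beta\rho^*)+o(1))$ eventually. This forces $|\rho-\rho^*|\le\beta\rho^*+o(1)$ and $\|g-g^*\|^2=O(\tau)$. ∎

*4) The whole formation.*

**Theorem 2.** *Let Assumptions 1–3 hold. Some law gives $e_i(t)\to0$ for all followers in every noise-free run if and only if $m\ge2$. Moreover:*

1. *If $m=0$, then $E(\delta)=\infty$ for all $\delta\ge0$.*
2. *If $m=1$, then $E(0)=\lim_{\delta\to0}E(\delta)=\beta\ell$.*
3. *If $m\ge2$ and the formation is not upstream localizable, then $c\sqrt\delta\le E(\delta)\le C\sqrt\delta$ for all small $\delta$.*
4. *If the formation is upstream localizable, then $c\delta\le E(\delta)\le C\delta$ for all small $\delta$.*

*The positive constants and the range of $\delta$ depend on $\mathcal G$, $r$ and $\beta$.*

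*Proof.* Theorem 1 gives all the lower bounds and the necessity of $m\ge2$.

*Parts 2 and 3.* Take $a=\sqrt\delta$, so that $\varepsilon=2\sqrt\delta$. By Lemmas 4 and 5, a head with a helper eventually has $\|z-z^*\|=O(\varepsilon)$. The error $-e_i$ is the sum of the vectors $z-z^*$ along the parent path from $i$ to a leader. This path contains exactly one head. Thus (13) proves part 3, and together with Lemma 6 it proves part 2.

*Noise-free tracking.* Let $m\ge2$. In round $k$, use $a_k=a_1/k$, with $a_1$ small, and the design value $\delta_k=a_k^2$. The round lengths tend to zero and have infinite sum. Lemmas 2, 3 and 5 estimate each round separately, and Lemma 4 allows variable lengths. Hence, for every small $\varepsilon_0>0$, the preceding argument eventually gives $\max_i\|e_i\|\le C\varepsilon_0$.

*Part 4.* Take $a=M\delta$, where $M$ is a large constant and $\delta$ is then small. Thus $\varepsilon=M\delta+1/M$ is small, and all heads use non-parallel edges. The law is refined as follows. Each follower computes a second estimate $F^\sharp$, defined below. In (6), it replaces $\hat F$ by the projection of $F^\sharp$ onto the ball of radius $L_i\varepsilon$ about $\hat F$.

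For followers that are not heads, choose $L_i$ so that this ball always contains $F(z)$. Whatever $F^\sharp$ is, (13) still holds, with a new constant. Then, by Lemma 5, choose $L_i$ for the heads so that the ball eventually contains $F(z)$ whenever $z\in\Omega$. The bound (14) also survives with a new constant.

Consequently, all errors are eventually $O(\varepsilon)$. From then on, every signal is correct, and the projection does not increase the distance of $F^\sharp$ from $F(z)$. By Lemma 4, it suffices to obtain $F^\sharp=F(z)+O(a)$.

The bearings are relayed by leaky delta modulation [18]. Let $v_k\in[-1,1]$ be one coordinate of a measured bearing at the start of round $k$. Eventually $|v_{k+1}-v_k|\le\kappa/2$, where $\kappa=Ca<1$. The follower that measures it computes

$$x_{k+1}=(1-\kappa)x_k+2\kappa\sigma_k,\qquad x_1=0,$$

with $\sigma_k=1$ if $x_k<v_k$ and $\sigma_k=-1$ otherwise. The state stays in $[-2,2]$, and each step is directed toward $v_k$ with length in $[\kappa,4\kappa]$. Thus

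$$|x_{k+1}-v_{k+1}|\le\max\{|x_k-v_k|-\kappa/2,\ 9\kappa/2\}.$$

The bit $\sigma_k$ is relayed to every follower that reaches the sender, and each receiver runs a copy of the recursion. Once the bits are correct, the copies converge to $x_k$. These signals add a fixed number of bits per round, so all signals fit in slot 4 for large $M$.

Follower $i$ therefore eventually knows unit vectors $\hat y_{jk}=g_{jk}+O(a)$ for all edges starting in $S_i$. It minimizes

$$\sum_{(j,k):\,j\in S_i}\|P_{\hat y_{jk}}(q_k-q_j)\|^2$$

over $(q_j)_{j\in S_i}$, with $q_k=r_k$ for leaders, taking the minimizer of least norm. The matrix of this problem is within $O(\varepsilon)$ of the matrix defining flexes of $S_i$, which is injective. The true configuration $q_j=p_j-p_0$ has residual $O(a)$. The minimizer is thus within $O(a)$ of it.

Evaluating $F$ at the resulting estimate of $z$ gives $F^\sharp=F(z)+O(a)$. The ultimate error is $O(a)=O(\delta)$. ∎

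**Remark 2.** If $m\ge2$, every follower has an outgoing edge, and some follower has two. Noise-free tracking therefore needs $n+1$ bearings. With two leaders, a chain whose first follower sees both attains this number for every shape. Localizability, in contrast, needs at least $dn/(d-1)$ bearings.

**Remark 3.** In an acyclic graph, each class is a single follower. The laws for noise-free tracking and for parts 2 and 3 then use no signals.

**Remark 4.** If the formation is not upstream localizable, some probing must persist when noise is present. By Theorem 1, a law with $J(0)=0$ has $J(\delta)\ge c$ for every $\delta>0$.

## V. Maneuver of tree formations via moving target points

The constants in Theorem 2 are very conservative. For trees, the dependence on size and shape can be made explicit.

Call an acyclic formation a *tree formation* if each follower sees either exactly one follower, or exactly two leaders in non-parallel desired directions. The followers of the second kind are the heads. Define

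$$\Gamma=\max\Big\|\sum_{(i,j)}\pm(\rho^*_{ij})^2g^*_{ij}\Big\|,$$

where the sum runs along a path from a follower to its head, and the maximum is over all such paths and all signs. Assume that some follower is not a head, so $\Gamma>0$.

### A. Proposed control law

Take $a=\delta^{2/3}$, so that $\varepsilon\sim\delta^{1/3}$. Put $A=\sqrt{\Gamma\delta/2}$, and let $H\sim\delta^{1/6}$ be a multiple of $T$. A unit vector $\omega(t)$ rotates uniformly in a fixed plane with period $2H$.

Follower $i$ aims at the offset $e_i=W_i$, where $W_i=(-1)^{\operatorname{depth}(i)}A\omega$. Write $W=W_j-W_i$ for its parent $j$, with $W_j=0$ for a leader. In (6), it replaces $\hat F$ by the projection of $F(\hat z-W)$ onto the ball of radius $L\varepsilon$ about $\hat F$. Here $L$ is a large constant, and $W$ is evaluated at the start of the round.

A head takes $\hat z=\hat\rho y$. Any other follower obtains $\hat z$ as follows.

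In each round, its parent signals its commanded displacement over the preceding round, with accuracy $\delta^2$. The required $O(\log(1/\delta))$ bits fit in slot 4. Let $U(t)$ be the sum of these displacements minus the follower's own, up to the start $t$ of a round.

Choose a unit vector $\nu\perp g^*$ in the plane of $\omega$. Choose round starts $t_k$, spaced by $H$, with $\omega(t_k)=(-1)^k\nu+O(T/H)$. Let $x_k$ be the projection of

$$\operatorname{tri}\big(y(t_k),\,y(t_{k-1}),\,U(t_{k-1})-U(t_k)\big)$$

onto $[\tilde\rho-C\varepsilon,\tilde\rho+C\varepsilon]$, or $\tilde\rho$ if the triangulation is undefined. Here $\tilde\rho$ comes from the round starting at $t_k$. By Lemma 2, $C$ can be chosen independently of $L$ so that this interval contains $\rho(t_k)$ whenever $\rho(t_k)\le2\rho^*$.

Put $Z_k=x_ky(t_k)$. At round starts $t=t_k+\lambda H$, $0\le\lambda\le1$, define

$$\hat z(t)=U(t)+(1-\lambda)\big(Z_{k-1}-U(t_{k-1})\big)+\lambda\big(Z_k-U(t_k)\big).\tag{18}$$

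Until these data are available, take $\hat z=z^*$.

### B. Convergence analysis

**Theorem 3.** *Under Assumptions 1–3, every tree formation with $\Gamma>0$ satisfies*

$$\sqrt{\Gamma/2}\ \le\ \liminf_{\delta\to0}\frac{E(\delta)}{\sqrt\delta}\ \le\ \limsup_{\delta\to0}\frac{E(\delta)}{\sqrt\delta}\ \le\ \sqrt{2\Gamma}.$$

*Proof.* *Lower bound.* A path attaining $\Gamma$ is a closed set. With the maximizing signs, it has a flex that vanishes at the head, has norm one at the other end, and has $|\kappa_{ij}|=\rho_{ij}^*/\Gamma$ along the path.

Fix $0<\vartheta<1$, and suppose that some law has $J(\delta)<\eta=\vartheta\sqrt{\Gamma\delta/2}$. Repeat the construction in part 3 of Theorem 1 with $\lambda=\eta$. The right side of (4) is at most $(1+o(1))\vartheta^2\delta$, which is less than $\delta$ for small $\delta$. Hence $J(\delta)\ge\eta$, a contradiction.

*Upper bound.* All statements below hold eventually. The modified vector is within $L\varepsilon$ of $\hat F$. By Lemmas 4 and 5, all errors are $O(\varepsilon)$, and all signals are correct.

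Consider a follower that is not a head. Over at most $2H$ time units, the increments of $z$ and $U$ differ by

$$O(\delta H+\delta^2H/T)=o(\delta).$$

With $\eta_k=Z_k-z(t_k)$, formula (18) gives

$$\hat z-z=(1-\lambda)\eta_{k-1}+\lambda\eta_k+o(\delta).\tag{19}$$

One has $\|\eta_k\|\le C\varepsilon$, with $C$ independent of $L$. Also $\|W\|=o(\varepsilon)$, and $F$ is Lipschitz near $z^*$. For large $L$, the projection of $F(\hat z-W)$ is therefore inactive.

Since $\varepsilon/H\to0$ and $A/H\to0$, the increment of $\zeta=\hat z-W$ over one round differs from that of $z$ by $o(T)$. By (9), Lemma 4 applies to $\zeta$, with the exact gradient $F(\zeta)$.

For a head, Lemma 5 gives $\hat z=z+O(a)$. The projection is again inactive, and Lemma 4 applies to $z-W$ with gradient error $O(a)$. Thus, for every follower,

$$z-z^*=W-(\hat z-z)+O(a),\qquad a=o(\sqrt\delta).\tag{20}$$

Return to a follower that is not a head. Since $y=g^*+O(\varepsilon)$ and $\varepsilon^2=O(a)$,

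$$\eta_k=\big(x_k-\rho(t_k)\big)g^*+O(a).\tag{21}$$

By (19)–(21), $\nu^\top z(t_k)=\pm2A(1+o(1))$, with alternating signs. Hence

$$\|P_{y(t_{k-1})}y(t_k)\|\ge(1-o(1))\frac{4A}{\rho^*}.$$

Lemma 1 now gives

$$|x_k-\rho(t_k)|\le(1+o(1))\frac{(\rho^*)^2\delta}{2A}.$$

Up to $o(\sqrt\delta)$, each $\hat z-z$ therefore lies on the segment with endpoints $\pm(\rho^*)^2g^*\delta/(2A)$. Sum (20) along the parent path of follower $i$. The offsets telescope, and convexity of the norm gives

$$\|e_i\|\le A+\frac{\Gamma\delta}{2A}+o(\sqrt\delta)=\sqrt{2\Gamma\delta}+o(\sqrt\delta).$$

Between round starts, the error changes by $O(a)$. ∎

## VI. Examples

### A. Example 1: A platoon

Let the desired positions of two leaders and $n$ followers lie on one line. The first follower sees both leaders, and every other follower sees its predecessor. The desired bearings say nothing about spacing. Nevertheless, $m=2$, so the desired spacing is attained asymptotically without noise, and $E(\delta)=\Theta(\sqrt\delta)$. If one leader edge is removed, the noise-free optimum becomes $\beta$ times the length of the other.

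### B. Example 2: A V-formation

Let a head see two leaders in non-parallel directions. Behind it are two straight arms, each with $k$ followers at spacing $\rho$, and each follower sees only its predecessor. Then $\Gamma=k\rho^2$. To leading order as $\delta\to0$, the optimal error lies between $\rho\sqrt{k\delta/2}$ and $\rho\sqrt{2k\delta}$, for every $\beta<1$.

### C. Example 3: A single leader

With one leader, every acyclic graph has $m\le1$, so asymptotic tracking is impossible. If two followers see each other and both see the leader, then $m=2$ and asymptotic tracking is possible. Dilation about the leader is a flex, so $E(\delta)=\Theta(\sqrt\delta)$. A directed cycle thus achieves what no acyclic graph can.

## VII. Conclusions

For single integrators following slower, translating leaders, two reachable leader edges per follower are necessary and sufficient for noise-free bearing-only tracking. Upstream localizability improves the optimal error under noise from order $\sqrt\delta$ to order $\delta$. The laws given here establish these limits and are not tuned for implementation. The corresponding questions remain open for leaders that also rescale the formation, for followers without a common clock or orientation, and for laws that must avoid collisions.
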